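# FOUR KINDS OF FRITZ JOHN POINTS: AN APPROXIMATION THEOREM FOR MULTIPARAMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study smooth finite-dimensional optimization problems depending on any finite number of parameters. Equality constraints, if present, are assumed to have linearly independent gradients; nothing is assumed about the inequality constraints. We prove that every such family can be approximated by one in which each Fritz John point either is of Type 1, 3 or 4 in the sense of Jongen, Jonker and Twilt, or has a positive definite Hessian of the Lagrange function for all multipliers. Thus the list does not grow with the number of parameters. The approximation is in the $C^{1,\alpha}$-norm with respect to the state variable, $\alpha<1$, uniformly in the parameter. For two or more parameters it is in general impossible if $\alpha=1$, or if derivatives with respect to the parameter are to be approximated as well. In the approximating family every local minimum is strongly stable or an isolated feasible point, and the Fritz John set is a manifold with boundary whose projection to the parameter space has only three local topological models.

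*Key words:* Parametric Optimization, Fritz John Point, Kuhn–Tucker Set, Strong Stability, Mangasarian–Fromovitz Constraint Qualification, h-Principle.

## 1. Introduction

Let $I=\{1,\dots,m\}$, $m<n$, and $J=\{1,\dots,s\}$. For $t\in\mathbb R^k$, $k\ge1$, consider the problem

$$\mathcal P(t):\quad\text{Minimize } f(\cdot,t)\text{ on } M(t),\tag{1}$$

$$M(t)=\{x\in\mathbb R^n\mid h_i(x,t)=0,\ g_j(x,t)\ge0,\ i\in I,\ j\in J\}.\tag{2}$$

All functions are of class $C^\infty$. We write $z=(x,t)$, and $J_0(z)$ is the set of active inequality constraints. LICQ and MFCQ stand for the linear independence and the Mangasarian–Fromovitz constraint qualification with respect to $x$. Throughout we make the following assumption, which is void for $m=0$.

**(H)** The vectors $D_xh_i$, $i\in I$, are linearly independent at each point of $W=\{z\mid h_i(z)=0,\ i\in I\}$.

For $k=1$, Jongen, Jonker and Twilt [11] showed that a generic family has only five types of generalized critical points. This result underlies the theory of pathfollowing with jumps [5]. They also pointed out that several parameters bring in singularities of higher codimension, such as those in [15], and they regarded a comparable description as extremely difficult.

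Later work bears this out. For generic data Günzel proved that the Kuhn–Tucker set is a topological manifold where MFCQ holds [6], and that for $m=0$ its closure is a manifold with boundary [7]. These theorems do not say how the set lies over the parameter space, and the generic possibilities for that multiply as $k$ grows. For the constraints alone a classification is available when $k\le4$ [8]. Nor can one ask for the classical regularity conditions at all parameter values: this cannot be achieved by $C^2$-small perturbations [10].

We ask which singularities survive if function values and gradients must be approximately preserved, while second derivatives may change. The answer turns out to be independent of $k$. To state it we need three definitions.

**Definition 1.1.** A feasible point $z$ is a *Fritz John point* if there is a *multiplier vector* $(\lambda,\mu)$ with $\mu_0,\dots,\mu_s\ge0$, $\sum_{j=0}^s\mu_j=1$, $\mu_jg_j(z)=0$ for $j\in J$, and $D_xL(z)=0$, where

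$$L=\mu_0f-\sum_{i\in I}\lambda_ih_i-\sum_{j\in J}\mu_jg_j.\tag{3}$$

The set of these points is denoted by $\Sigma_{FJ}$. The subset where $\mu_0=0$ is possible is denoted by $V$.

By (H) the normalization is no restriction, and $V$ is the set of feasible points where MFCQ fails.

Let $T$ be the common kernel of the $x$-gradients of the active constraints, and put $p=|J_0(z)|$. If LICQ holds at $z$, the common zero set of the active constraints has local coordinates $(y,t)$. We write $\varphi(y,t)$ for the restriction of $f$ to it.

**Definition 1.2.** A Fritz John point $z$ is of

*Type 1* if LICQ holds, $\mu_j>0$ for $j\in J_0(z)$, and $D_y^2\varphi$ is nonsingular;

*Type 3* if LICQ holds, $\mu_j>0$ for $j\in J_0(z)$, the kernel of $D_y^2\varphi$ is spanned by one vector $\xi\ne0$, $D^3_y\varphi(\xi,\xi,\xi)\ne0$, and $D_t(D_y\varphi\cdot\xi)\ne0$;

*Type 4* if the $x$-gradients of the active constraints span a space of dimension $m+p-1<n$, and there is a multiplier vector with $\mu_0=0$ and $\mu_j>0$ for $j\in J_0(z)$ such that $A=D_x^2L|_T$ is nonsingular, $w=D_xf|_T$ satisfies $wA^{-1}w^{\mathrm T}\neq0$, and $D_tL\ne0$.

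For $k=1$ these are the Fritz John points of the corresponding types in [11].

**Definition 1.3.** A Fritz John point is *definite* if, for every multiplier vector, $D_x^2L$ is positive definite on $\bigcap_{i\in I}\operatorname{Ker}D_xh_i$.

At a definite point strict complementarity and LICQ may fail in an arbitrary manner. Nevertheless the problem behaves there like a strongly convex one: locally, each $\mathcal P(t)$ has at most one Fritz John point, and this point is a strict local minimum.

Our main theorem says that Types 1, 3, 4 and definite points suffice, up to approximation, for every $k$. All degeneracies other than Types 3 and 4, including Types 2 and 5 of [11], can be moved into the definite part of the Fritz John set. This is not a genericity theorem. The perturbation oscillates rapidly and in general creates many Fritz John points close to the original ones.

The idea that higher singularities can be dispensed with is due to Igusa [9], for families of functions without constraints. We use the extension theorem for framed functions of Igusa and Lurie [14], in the form proved by Eliashberg and Mishachev [3]. For $m=s=0$ our theorem is a quantitative version of that result. Related h-principles are those of Vassiliev [16] and Kupers [13], and the simplification of Lagrangian fronts by Álvarez-Gavela [1]. What is added here is the treatment of inequality constraints, including the failure of MFCQ, together with approximation of the gradients in the sharp Hölder range.

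Section 2 states the theorems and shows that they are sharp. Section 3 contains auxiliary results on a single function. Section 4 constructs the perturbations and proves the theorems. In Section 5 we describe the Kuhn–Tucker set and the local minima of the resulting families.

## 2. The approximation theorem

For $0<\alpha\le1$ and a smooth function $\psi$ put

$$\|\psi\|_\alpha(x,t)=|\psi(x,t)|+|D_x\psi(x,t)|+\sup_{0<|x'-x|\le1}\frac{|D_x\psi(x',t)-D_x\psi(x,t)|}{|x'-x|^\alpha}.\tag{4}$$

The strong (Whitney) $C^3$-topology, taken in all variables, is denoted by $C^3_S$. The functions $h_i$ are fixed and are never perturbed.

**Definition 2.1.** The set $\mathcal F$ consists of all $(f,g_1,\dots,g_s)$ with the following two properties.

F1. Every Fritz John point is of Type 1, 3 or 4, or is definite.

F2. At every feasible point the derivatives of the active constraints with respect to $(x,t)$ are linearly independent.

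**Theorem 2.1** (Approximation). *Assume* (H), *and let $k$ be arbitrary. Let $0<\alpha<1$, and let $\varepsilon:\mathbb R^{n+k}\to(0,\infty)$ be continuous. For any smooth $(f,g)$ there exists $(\tilde f,\tilde g)\in\mathcal F$ such that, at every point,*

$$\|\tilde f-f\|_\alpha<\varepsilon,\qquad\|\tilde g_j-g_j\|_\alpha<\varepsilon,\quad j\in J.$$

*Moreover, $\mathcal F$ is $C^3_S$-open.*

Under a constraint qualification the feasible sets need not be touched.

**Theorem 2.2.** *Assume* (H), *and let $\alpha<1$ and $\varepsilon$ be as above.*

a. *Suppose that MFCQ holds at all feasible points, and that LICQ fails at no more than countably many points of each $M(t)$. Then there is a smooth $\tilde f$ with $\|\tilde f-f\|_\alpha<\varepsilon$ such that every Kuhn–Tucker point for $(\tilde f,g)$ is of Type 1 or 3, or is definite.*

b. *If LICQ holds at all feasible points, the norm in* a *may be taken with respect to all variables $(x,t)$.*

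The countability condition in a is generic (Lemma 4.3). The next result shows that the norm in Theorem 2.1 cannot be replaced by either of its two natural strengthenings.

**Theorem 2.3.** *Let $m=0$, $s\ge1$ and $k\ge2$. Then Theorem 2.1 is false for $\alpha=1$. It is also false if the first derivatives with respect to $t$ are required to be approximated.*

**Proof.** Take $g_j=1$ for $j\ge2$, and put $t_3=\dots=t_k=0$.

First let $g_1=x_1$ and $f=t_1x_1+t_2x_1^2+\sum_{i\ge2}x_i^2$. The map $(x,t_1,t_2)\mapsto(g_1,D_xf,\det D_x^2f)$ has a nondegenerate zero at the origin. Data which are close in $\|\cdot\|_1$ give a uniformly close map, and this map has a zero nearby by degree theory. Such a zero is a Fritz John point with LICQ, $\mu_1=0$ and singular $D^2_xL$. So F1 fails.

Next let $g_1=t_1+\phi(x,t_2)$, where $\phi=x_1^3+t_2x_1-\sum_{i\ge2}x_i^2$. Let $\tilde g_1$ be $C^1$-close to $g_1$ in all variables. Over the set $|x|\le2$, $|t_2|\le1$ its zero set is a graph $t_1=-\tilde\phi(x,t_2)$, with $\tilde\phi$ $C^1$-close to $\phi$. The function $\tilde\phi(\cdot,t_2)$ has a critical point for $t_2=-1$, none for $t_2=1$, and never one on $|x|=2$. Hence it has a degenerate critical point for some $t_2$. There $\tilde g_1=0$, $D_x\tilde g_1=0$, and $D_x^2\tilde g_1$ is singular. Again F1 fails. □

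**Remark 2.1.** None of the three exceptional entries in F1 can be omitted.

- For $n=1$, every family close to $f=x^3+t_1x$ has a critical point with vanishing second derivative. So Type 3 is needed.
- For $n=1$, every constraint close to $g=x^2+t_1$ has a point with $g=D_xg=0$ and $D^2_xg\ge0$. So Type 4 is needed.
- For $n=k=2$, $f=|x-t|^2$ and $g=x$, the zero of $(g,D_xf)$ persists. Two multipliers vanish there, so definite points are needed.

Assumption (H) cannot be omitted either. For $h=|x|^2-t_{n+1}$ and $f=\sum_{i\le n} t_ix_i$, the zero of $(h,D_xh,D_xf)$ persists when both functions are perturbed. It is of none of the five types, and $\lambda D_x^2h$ cannot be positive definite for both signs of $\lambda$.

## 3. Auxiliary results on a single function

### 3.1. Extension without estimates

A smooth function on a foliated manifold is an *Igusa function* if each critical point of its restriction to a leaf is nondegenerate or of birth-death type. The latter means that the Hessian has a one-dimensional kernel on which the third derivative does not vanish.

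A *framing* is a continuous choice of ordered orthonormal bases of the negative eigenspaces of the Hessians. At a birth-death point, the last vector on the branch of higher index must tend to the unit kernel vector on which the third derivative is positive.

**Theorem 3.1** ([3, Theorem 1.1.1]). *Let $Y$ be a foliated manifold and $Y_0\subset Y$ a closed subset. A framed Igusa function defined on a neighbourhood of $Y_0$ coincides near $Y_0$ with a framed Igusa function defined on all of $Y$.*

We need only two cases. In the first, all critical points near $Y_0$ are nondegenerate minima, so that the framing is empty. In the second, the leaves are the trajectories of a nowhere vanishing vector field $\partial$, and the third derivative along $\partial$ is positive at all birth-death points near $Y_0$. Then $\partial$, normalized, is a framing.

**Lemma 3.2.** *Let $\partial$ be a vector field on a manifold $Y$, with $\partial\sigma=1$ for some smooth function $\sigma$. Let $c$ be a smooth function such that $X=\{c=\partial c=0,\ \partial^2c\le0\}$ is compact. For each neighbourhood $O$ of $X$ and each $\beta>0$ there is $e\in C_c^\infty(O)$ with $|e|<\beta$ such that $c+e$, $\partial(c+e)$ and $\partial^2(c+e)$ have no common zero.*

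**Proof.** Shrink $O$ so that it is open, $\bar O$ is compact, and $|c|<\beta/2$ on $O$.

We first find a primitive of $c$. Since $\sigma$ is bounded on $\bar O$, every trajectory leaves $\bar O$ in both directions. So each point of $\bar O$ lies in a flow box whose two ends miss $\bar O$. Given a function supported inside such a box, integrate it from the entry end and extend by zero. The result is smooth except along the exit end. A partition of unity now yields a function $c^\sharp$ on $O$ with $\partial c^\sharp=c$.

On $O\setminus X$ the function $c^\sharp$ is an Igusa function framed by $\partial$. By Theorem 3.1 there is an Igusa function on $O$ which equals $c^\sharp$ outside a compact set $X'\subset O$. Its derivative $\tilde c$ along $\partial$ has no triple zero on any trajectory, and equals $c$ outside $X'$.

Choose a smooth $\theta:O\to(0,1]$ which equals 1 outside a compact set, and is so small on $X'$ that $|\theta\tilde c|<\beta/2$. Multiplication by $\theta$ creates no triple zero. Put $e=\theta\tilde c-c$. □

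Now let $F(y,t)$ be a smooth function, with $y\in\mathbb R^r$ and $r\ge1$. Write $\partial_i=\partial/\partial y_i$. Let $\Delta_i$ be the leading principal $i\times i$ minor of $D^2_yF$, with $\Delta_0=1$. We consider two properties of $F$.

(I) $F$ is an Igusa function for the leaves $t=\text{const}$.

(II) For $i=1,\dots,r$ the following condition (II$_i$) holds: $\Delta_i\ne0$ wherever $F=\partial_1F=\dots=\partial_iF=0$.

Both properties hold wherever $D_y^2F$ is positive definite.

**Proposition 3.3.** *Let $U\subset\mathbb R^r\times\mathbb R^k$ be open and $K\subset U$ compact, and let $D^2_yF$ be positive definite on $U\setminus K$. For each of the properties* (I), (II) *there is $G\in C_c^\infty(U)$ such that $F+G$ has that property on $U$.*

**Proof.** For (I) this is the first case of Theorem 3.1.

For (II) we achieve (II$_1$), (II$_2$), … in turn. Each change has compact support, so the hypothesis is retained with a larger $K$. Suppose that (II$_l$) holds for $l<i$, and put

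$$Y=\{z\in U\mid\partial_1F=\dots=\partial_{i-1}F=0,\ \Delta_{i-1}\ne0\}.$$

This is a submanifold, on which $(y_i,\dots,y_r,t)$ are local coordinates. Let $\partial$ be the coordinate field of $y_i$ on $Y$, and let $c=F|_Y$. Then

$$\partial c=\partial_iF,\qquad\partial^2c=\Delta_i/\Delta_{i-1}.$$

By (II$_{i-1}$), all points with $F=\partial_1F=\dots=\partial_{i-1}F=0$ belong to $Y$. Hence the set $X$ of Lemma 3.2 equals $\{F=\partial_1F=\dots=\partial_iF=0,\ \Delta_i\Delta_{i-1}\le0\}$. It is closed in $U$ and contained in $K$, so it is compact. For $i=1$, Lemma 3.2 now finishes the step.

Let $i>1$, and let $O$ be a relatively compact open neighbourhood of $X$ in $Y$. For small $\rho$, the map

$$(z,\zeta)\mapsto z+(\zeta,0),\qquad z\in\bar O,\quad\zeta\in\mathbb R^{i-1},\ |\zeta|\le\rho,$$

gives coordinates on a compact tube in $U$. We may assume that within this tube $\partial_1F=\dots=\partial_{i-1}F=0$ holds only for $\zeta=0$. Take $e$ from Lemma 3.2 and put $G=e(z)\chi(\zeta)$. Here $\chi$ is a fixed cut-off function, supported in $|\zeta|<\rho$ and equal to 1 for $|\zeta|\le\rho/2$.

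The function $G$ and its derivatives of order $\le2$ with respect to $y_1,\dots,y_{i-1}$ are $O(\beta)$. For small $\beta$, therefore, the conditions (II$_l$), $l<i$, persist. Also, the first $i-1$ partial derivatives of $F+G$ have no common zero in the region $\rho/2\le|\zeta|\le\rho$. For $|\zeta|\le\rho/2$ they coincide with those of $F$. So $Y$ is unchanged, and $c$ is replaced by $c+e$. This gives (II$_i$). □

**Corollary 3.4.** *Let $U$ be bounded and open, $K\subset U$ compact, and $c>0$. Let $\mathcal G$ be a family of smooth functions on a ball containing $\bar U$. Suppose that the derivatives of each order are uniformly bounded, and that $D_y^2F\ge c\,\mathrm{Id}$ on $\bar U\setminus K$ for all $F\in\mathcal G$. Then finitely many functions $G$ suffice in Proposition 3.3 for all $F\in\mathcal G$.*

**Proof.** By the Arzelà–Ascoli theorem the closure of $\mathcal G$ in $C^\infty(\bar U)$ is compact, and its members satisfy the same inequality. For each member, $F+G$ has the required property on all of $\bar U$. Both properties are $C^3$-open on the compact set $\bar U$, so the same $G$ serves for all nearby functions. A finite subcover completes the proof. □

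### 3.2. A periodic function which is convex outside bounded islands

The next lemma is an instance of holonomic approximation (cf. [2]). We give a direct construction.

**Lemma 3.5.** *There exist a smooth $\mathbb Z^{r+k}$-periodic function $\Phi(y,t)$, compact sets $K_\nu$ and bounded open sets $U_\nu\supset K_\nu$ with the following properties. The closures $\bar U_\nu$ are pairwise disjoint. The pairs $(K_\nu,U_\nu)$ are the integer translates of finitely many pairs. Finally,*

$$D_y^2\Phi\ge\mathrm{Id}\quad\text{outside }\bigcup_\nu K_\nu.\tag{5}$$

**Proof.** Call a set *scattered* if it is a union of compact pieces of bounded diameter whose mutual distances are at least some $\rho>0$.

Let $X$ be scattered with constant $\rho$, and let $X'$ be scattered with pieces of diameter at most $\rho/6$. Then $X\cup X'$ is scattered. Indeed, attach to each piece of $X$ those pieces of $X'$ which come within distance $\rho/6$ of it. The enlarged pieces have mutual distances at least $\rho/3$.

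Fix $i\le r$, and let $u$ denote all variables other than $y_i$. Choose a periodic partition of unity $\chi_1(u),\dots,\chi_R(u)$ with scattered supports; products of one-dimensional partitions will do. Choose a smooth 1-periodic function $\theta$ with $\theta''=1$ outside the $1/(3R)$-neighbourhood of $\mathbb Z$. For a large integer $\omega$ put

$$\Phi_i=\omega^{-2}\sum_{l=1}^R\chi_l(u)\,\theta(\omega y_i-l/R),$$

$$X_i=\bigcup_{l=1}^R\{\operatorname{dist}(\omega y_i-l/R,\mathbb Z)\le1/(3R)\}\times\operatorname{supp}\chi_l.$$

The set $X_i$ is scattered, because the intervals belonging to different $l$ are disjoint. Outside $X_i$ we have $\partial_i^2\Phi_i=1$, and all other second derivatives are $O(1/\omega)$. So, with $e_i$ the $i$th unit vector, we may assume that

$$D_y^2\Phi_i\ge e_ie_i^{\mathrm T}-\tfrac1{2r}\mathrm{Id}\quad\text{outside }X_i.$$

Replacing $\Phi_i(z)$ by $\ell^{-2}\Phi_i(\ell z)$, with $\ell$ a positive integer, preserves this estimate and shrinks $X_i$ by the factor $\ell$. Doing so successively for $i=2,\dots,r$, we make $X=\bigcup X_i$ scattered, say with constant $\rho$. Then $\Phi=2\sum\Phi_i$ satisfies (5) outside $X$.

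Let the $K_\nu$ be the classes of points of $X$ which can be joined by chains in $X$ with steps shorter than $\rho$. They are compact and are permuted by $\mathbb Z^{r+k}$, and only finitely many meet the unit cube. Let $U_\nu$ be the open $\rho/3$-neighbourhood of $K_\nu$. □

We call the sets $K_\nu$ *islands*.

## 4. Construction of the perturbations

### 4.1. Local coordinates and stability

By (H), $W$ is a closed submanifold and $t:W\to\mathbb R^k$ is a submersion with fibres of dimension $d=n-m$. From now on we work on $W$, in charts of the form $(x,t)$ with $x\in\mathbb R^d$. Put $f_0=f$ and $f_j=-g_j$. The constraints then read $f_j\le0$, $j\in J$, and $L=\sum_{j=0}^s\mu_jf_j$. A Fritz John point is definite iff $D_x^2L$ is positive definite for all multiplier vectors.

Functions on $W$ are extended to $\mathbb R^{n+k}$ by means of a fixed $t$-preserving tubular retraction and a fixed cut-off function. Call a family $\psi_\delta$ *negligible* if the supports lie in a fixed compact set, $\psi_\delta$ and $D_x\psi_\delta$ tend to zero uniformly, and $D_x^2\psi_\delta$ stays bounded. The extensions then have the same properties. The last term in (4) is at most

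$$(2\sup|D_x\psi_\delta|)^{1-\alpha}(\sup|D^2_x\psi_\delta|)^\alpha,$$

so $\sup\|\psi_\delta\|_\alpha\to0$. This is the only place where $\alpha<1$ is used. Below, 'small' refers to $\sup\|\cdot\|_\alpha$.

We use two kinds of perturbation.

*Kind A* adds one and the same function $\psi$ to all of $f_0,\dots,f_s$. Let $J^*(z)$ be the set of $j\in J$ at which $\max_{j\in J}f_j(z)$ is attained. Let $Z_A$ be the set of $z$ where the vectors $D_x(f_j-f_0)$, $j\in J^*(z)$, are linearly dependent. The set $Z_A$ is closed, and neither it nor $J^*$ is changed by perturbations of kind A.

*Kind B* adds $\psi$ to $f_0$ only. The set $Z_B$ of feasible points where LICQ fails is closed. Neither it, nor $V$, nor $J_0$ is changed by perturbations of kind B.

Each kind has its own charts.

*Charts of kind A.* Let $\bar z\notin Z_A$ and, after renumbering, $J^*(\bar z)=\{1,\dots,p\}$. Take fibre coordinates $x=(y,v)$, $y=(y',u)$, where

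$$u=f_1-f_0,\qquad v_j=f_j-f_1\quad(j=2,\dots,p).$$

Choose the domain so small that $f_l<f_1$ for $l>p$. Put $\gamma=f_1$. Then $L=\gamma-\mu_0u+\sum_{j\ge2}\mu_jv_j$. So a feasible point of the chart is a Fritz John point iff $D_{y'}\gamma=0$ and the numbers

$$\mu_0=\frac{\partial\gamma}{\partial u},\qquad\mu_j=-\frac{\partial\gamma}{\partial v_j}\quad(j=2,\dots,p),\qquad\mu_1=1-\mu_0-\sum_{j\ge2}\mu_j\tag{6}$$

are nonnegative and vanish for the inactive constraints.

*Charts of kind B.* Let $\bar z\notin Z_B$ be feasible, with $J_0(\bar z)=\{1,\dots,p\}$, $p\ge0$. Take fibre coordinates $x=(y,v)$, where $v_j=f_j$, $j=1,\dots,p$. Choose the domain so small that $f_l<0$ for $l>p$. Put $\gamma=f_0$, and rescale the multipliers so that $\mu_0=1$. A feasible point of the chart is a Fritz John point iff $D_y\gamma=0$ and the numbers

$$\mu_j=-\frac{\partial\gamma}{\partial v_j}\quad(j=1,\dots,p)\tag{7}$$

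are nonnegative and vanish for the inactive constraints.

In both cases we write $S=\{v=0\}$ and $r=\dim y$, and we regard (6), (7) as functions on the whole chart. Two facts will be used constantly. A perturbation of the corresponding kind leaves the coordinates unchanged and replaces $\gamma$ by $\gamma+\psi$. And a Fritz John point of the chart is definite iff $D_x^2\gamma$ is positive definite.

Call a Fritz John point *admissible* if it satisfies the conditions for Type 1, 3 or 4, except possibly the one involving $D_t$.

**Lemma 4.1.** *In a chart of kind A, let $z$ be a Fritz John point with $\mu_1,\dots,\mu_p\neq0$. Put $\Delta'=\det D^2_{y'}\gamma$ and $\Delta=\det D_y^2\gamma$, where an empty determinant equals 1. If $\mu_0>0$, then $z$ is of Type 1 iff $\Delta'\ne0$. If $\mu_0=0$, then $z$ is admissible iff $\Delta\Delta'\neq0$.*

**Proof.** The constraints $1,\dots,p$ are active, and their gradients span the same space as $D_x\gamma$ and the $D_xv_j$. If $\mu_0>0$, then LICQ holds, $T$ is the $y'$-space, and $D_x^2L|_T=D_{y'}^2\gamma$.

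If $\mu_0=0$, then $D_y\gamma=0$. The active gradients have rank $p-1<d$, $T$ is the $y$-space, and $A=D^2_y\gamma$. Since $f_0=\gamma-u$, we have $w=(0,\dots,0,-1)$. So $wA^{-1}w^{\mathrm T}=\Delta'/\Delta$ whenever $\Delta\neq0$. □

**Lemma 4.2.** *Let $\mathcal P_\nu\to\mathcal P$ in $C^3$ on compact sets, and let $z_\nu\to\bar z$, where $z_\nu$ is a Fritz John point for $\mathcal P_\nu$. Then $\bar z$ is a Fritz John point for $\mathcal P$. Each of the following properties passes from $\bar z$ to $z_\nu$ for large $\nu$: being definite; lying outside $V$; being admissible; being of one of the Types 1, 3, 4.*

**Proof.** Every accumulation point of multiplier vectors at $z_\nu$ is a multiplier vector at $\bar z$. This proves the first assertion and settles the first two properties.

Let $\bar z$ be admissible. Its multiplier vector is unique; in the case of Type 4 this follows from $w\ne0$. The multipliers of the active constraints are positive, so $z_\nu$ has the same active set. The conditions for Type 1 are open. Near a point of Type 3 the Hessian is either nonsingular or has a one-dimensional kernel close to the given one, and the remaining conditions persist by continuity.

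In the case of Type 4 we have $\bar z\notin Z_A$. Indeed, suppose that $\sum c_jD_x(f_j-f_0)=0$. Since $w\ne0$, this forces $\sum c_j=0$ and $\sum c_jD_xf_j=0$. Then $c$ is a multiple of $\mu$ with sum zero, so $c=0$. Hence Lemma 4.1 applies, and its conditions are open. So is the condition $D_tL\ne0$. □

Let $N$ be the closed set of Fritz John points which are not definite.

**Definition 4.1.** A closed set $E\subset W$ is *settled* if $N$ does not meet the boundary of $E$ and all points of $N\cap E$ are admissible.

If $E$ is settled, then $N\setminus E$ is closed. Our aim is to make $W$ itself settled. Applying Lemma 4.2 on each member of a locally finite compact cover, we see that the following conditions on the data are $C^3_S$-open:

- a given closed set $E$ is settled;
- $E$ is settled and contains $N\cap V$;
- condition F1.

Condition F2 is open as well. Thus $\mathcal F$ is $C^3_S$-open.

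### 4.2. The sets $Z_A$ and $Z_B$

A *slice* of a subset of $W$ is its intersection with a fibre $t=\text{const}$.

**Lemma 4.3.** *For a $C^3_S$-dense set of data, all slices of $Z_A$ and $Z_B$ are countable.*

**Proof.** Fix a nonempty subset of $J$, say $\{1,\dots,p\}$, and define $u$, $v$ as for charts of kind A. Consider the following conditions on the 2-jet of the data with respect to $x$.

1. $f_1=\dots=f_p=0$, and $D_xf_1,\dots,D_xf_p$ are dependent.
2. $v=0$, and the $D_xv_j$ are dependent.
3. $v=0$, the $D_xv_j$ are independent, $p-1<d$, and $u$ has a degenerate critical point on $\{v=0\}$.

Each condition defines a finite union of submanifolds of codimension at least $d+1$. The $(k+1)$-tuples of distinct points in a common fibre form a manifold of dimension $(k+1)d+k$, which is less than $(k+1)(d+1)$. By the multijet transversality theorem [4, Chapter II], generically each condition therefore holds at no more than $k$ points of any fibre.

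This settles $Z_B$. The remaining points of a slice of $Z_A$ with the given set $J^*$ are either nondegenerate critical points of $u$ on $\{v=0\}$, or regular zeros of $v$ with $p-1=d$. They form a discrete set. □

**Lemma 4.4.** *Let $E$ be settled, and let $C$ be a compact subset of some chart $(x,t)$, with countable slices. Let $O$ be an open neighbourhood of $C_0=(N\cap C)\setminus E$, disjoint from $E$. Then there is an arbitrarily small perturbation of kind A, with compact support in $O$, after which $N\cap C\subset E$. The same holds for kind B, provided that $O\cap V=\emptyset$.*

**Proof.** We may assume that $O$ lies in the chart. Choose $a\in C^\infty_c(O)$ with $a\ge0$ and $a>0$ on $C_0$. The pairs $(z,\mu)$, where $z\in C\cap\operatorname{supp}a$ and $\mu$ is a multiplier vector at $z$, form a compact set.

A perturbation $\psi$ adds $\mu^*\psi$ to $L$, where $\mu^*=1$ for kind A and $\mu^*=\mu_0$ for kind B. In both cases $\mu^*>0$ on our compact set. Where $a=0$, the point $z$ is definite. Hence, for a large constant $\Lambda$,

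$$D_x^2L+\Lambda\mu^*a\,\mathrm{Id}\quad\text{is positive definite on this compact set.}\tag{8}$$

Let $C^i$ be the image of $C$ under the projection to $(x_i,t)$. Choose a smooth function $\theta_{i,\delta}(x_i,t)$ with values in $[0,1]$, equal to 1 on $C^i$ and supported in the $\delta$-neighbourhood of $C^i$. We claim that

$$\sup_t\int\theta_{i,\delta}(x_i,t)\,dx_i\to0\qquad(\delta\to0).$$

Indeed, let $\delta_\nu\to0$ and $t_\nu\to\bar t$. The supports of $\theta_{i,\delta_\nu}(\cdot,t_\nu)$ eventually lie in any given neighbourhood of the slice of $C^i$ at $\bar t$, and this slice has measure zero.

Let $\Theta_{i,\delta}$ be obtained by integrating $\theta_{i,\delta}$ twice with respect to $x_i$, starting from 0. Then $\psi_\delta=\Lambda a\sum_i\Theta_{i,\delta}$ is negligible, and $D_x^2\psi_\delta\to\Lambda a\,\mathrm{Id}$ uniformly on $C$.

As $\delta\to0$, the pairs $(z,\mu)$ of the perturbed family with $z\in C\cap\operatorname{supp}a$ accumulate only in the compact set above. By (8), all these points are definite for small $\delta$. Outside $\operatorname{supp}a$ nothing has changed. □

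### 4.3. The regular strata

The following lemma is the core of the proof. Put $N^*=N\cap V$ for kind A, and $N^*=N$ for kind B.

**Lemma 4.5.** *Fix a chart of kind A or B. Let $E$ be settled and $C\subset S$ compact. Let $O$ be an open neighbourhood of $C_0=(N^*\cap C)\setminus E$, disjoint from $E$. Then there are an arbitrarily small perturbation of the same kind, with compact support in $O$, and a compact set $E'\subset O$, such that for the perturbed family $E\cup E'$ is settled and contains $N^*\cap C$.*

**Proof.** We may assume that $O$ lies in the chart. Let $\Gamma(\gamma)$ be the set of points of $S$ where $D_y\gamma=0$, all $\mu_j\ge0$ and, for kind A, also $\gamma=0$. Then $N^*\cap S$ consists of those points of $\Gamma(\gamma)$ where $D_x^2\gamma$ is not positive definite.

Choose $a(y,t)\ge0$, with compact support in $S\cap O$ and positive on $C_0$. At the points of the compact set $\Gamma(\gamma)\cap C\cap\operatorname{supp}a$ where $a=0$, the matrix $D_x^2\gamma$ is positive definite. So there are constants $\Lambda,c>0$ and a neighbourhood $H$ of this compact set in $S$ such that

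$$D_y^2\gamma+\Lambda a\,\mathrm{Id}\ge2c\,\mathrm{Id}\quad\text{on }H.\tag{9}$$

We take $H$ so small that $H\cup\operatorname{supp}a$ lies in a compact set $Q\subset S\cap O$. Let $\chi(v)$ be a cut-off function which equals 1 near 0 and satisfies $Q\times\operatorname{supp}\chi\subset O$.

We modify $\gamma$ in four steps. If $r=0$, which occurs only for kind B, Steps 1–3 are omitted and there are no islands.

*Step 1: convexity outside the islands.* With $\Phi$ from Lemma 3.5 put

$$\gamma_1=\gamma+\Lambda\delta^2a(y,t)\,\Phi(y/\delta,\ t/\delta^2)\,\chi(v).\tag{10}$$

Let $K_\nu^\delta,U_\nu^\delta\subset S$ be the images of $K_\nu,U_\nu$ under the scaling $(\eta,\tau)\mapsto(\delta\eta,\delta^2\tau)$. By (5) and (9), for small $\delta$,

$$D_y^2\gamma_1\ge c\,\mathrm{Id}\quad\text{on }H\setminus\bigcup_\nu K_\nu^\delta.\tag{11}$$

Call $\nu$ *relevant* if $K_\nu^\delta$ contains a point $z_\nu$ of $\Gamma(\gamma_1)\cap C\cap\operatorname{supp}a$. The set $\Gamma$ is defined by closed conditions on $\gamma$ and $D_x\gamma$. Hence, for small $\delta$, the set $\Gamma(\gamma_1)\cap C\cap\operatorname{supp}a$ lies in $H$, and so does $\bar U_\nu^\delta$ for every relevant $\nu$.

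*Step 2: correction on the relevant islands.* For relevant $\nu$ consider

$$F(\eta,\tau)=\delta^{-2}\big[\gamma_1(\delta\eta,0,\delta^2\tau)-\gamma_1(z_\nu)\big].\tag{12}$$

After an integer translation, $(K_\nu,U_\nu)$ is one of finitely many pairs. The functions $F$ and $D_\eta F$ vanish at a point of $K_\nu$. By (10), all other derivatives of $F$ are bounded, independently of $\delta$ and $\nu$, on a fixed ball containing $\bar U_\nu$. Hence so are $F$ and $D_\eta F$. By (11), $D_\eta^2F\ge c\,\mathrm{Id}$ on $\bar U_\nu\setminus K_\nu$.

Apply Corollary 3.4, with property (II) for kind A (where $y_r=u$) and property (I) for kind B. It yields functions $G_\nu\in C_c^\infty(U_\nu)$ which, up to translation, come from a finite set independent of $\delta$. Put

$$\gamma_2=\gamma_1+\delta^2\chi(v)\sum_{\nu\text{ relevant}}G_\nu(y/\delta,\ t/\delta^2).$$

For kind A we have $\gamma_1(z_\nu)=0$. So in both cases $\gamma_2|_S$ has the respective property on $U_\nu^\delta$. Let $K'_\nu\subset U^\delta_\nu$ be the scaled image of $K_\nu\cup\operatorname{supp}G_\nu$. Then

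$$D_y^2\gamma_2\ge c\,\mathrm{Id}\quad\text{on }U_\nu^\delta\setminus K_\nu'.\tag{13}$$

*Step 3: nonzero multipliers on the relevant islands.* Choose $b_\nu\in C^\infty_c(U_\nu)$ equal to 1 on $K_\nu\cup\operatorname{supp}G_\nu$, again from a fixed finite set. Put

$$\gamma_3=\gamma_2+\delta\,\chi(v/\delta)\Big(\sum_jv_j\Big)\sum_{\nu\text{ relevant}}\kappa_\nu\,b_\nu(y/\delta,\ t/\delta^2),$$

with constants $\kappa_\nu$ still to be chosen. The restriction to $S$ is unchanged.

Since $D_x\gamma_2=D_x\gamma+O(\delta)$, each function $\mu_j$ formed with $\gamma_2$ has oscillation $O(\delta)$ on $K'_\nu$. On $K_\nu'$ the new term changes the multiplier belonging to each $v_j$ by $-\kappa_\nu\delta$. For kind A it changes $\mu_1$ by $(p-1)\kappa_\nu\delta$.

Leave aside for a moment kind A with $p=1$. Then, for each $j\in\{1,\dots,p\}$, the values of $\kappa_\nu$ for which $\mu_j$ vanishes somewhere on $K'_\nu$ lie in an interval of bounded length. So we can choose the $\kappa_\nu$, bounded independently of $\delta$ and $\nu$, such that

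$$\mu_1,\dots,\mu_p\neq0\quad\text{on }K_\nu'.\tag{14}$$

For kind A with $p=1$, (14) holds without any change. Indeed, $D_y\gamma_1(z_\nu)=0$ gives $\mu_0=O(\delta)$ on $K'_\nu$, so that $\mu_1=1-O(\delta)$.

The sets $U_\nu^\delta$ are disjoint, and only finitely many model functions occur. Hence $\gamma_3-\gamma$ is negligible as $\delta\to0$. Fix a sufficiently small $\delta$.

*Step 4: convexity in the normal directions.* Choose $b(y,t)\ge0$, with compact support in $S\cap O$ and equal to 1 on $Q$. Put

$$\gamma_4=\gamma_3+\Lambda'\,b(y,t)\,|v|^2\chi(v/\rho).$$

Along $S$ this changes neither the value nor the gradient, and it adds $2\Lambda'b\,\mathrm{Id}$ to the $v$-block of the Hessian. By compactness we can choose $\Lambda'$, independently of $\rho$, such that

$$D_x^2\gamma_4\text{ is positive definite on }\{z\in Q\mid D_y^2\gamma_3\ge c\,\mathrm{Id}\}.\tag{15}$$

The new term is negligible as $\rho\to0$. Fix a sufficiently small $\rho$, and take $\psi=\gamma_4-\gamma$.

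*Verification.* From here on $N$ and $N^*$ refer to the perturbed family. Let $K'$ be the union of the finitely many sets $K'_\nu$. We claim that $(N^*\cap C)\setminus E\subset K'$. Let $z$ belong to the left-hand side. There are three cases.

- If $z\in U^\delta_\nu$ with $\nu$ relevant, then (13) and (15) force $z\in K_\nu'$.
- Suppose that $z$ lies in no relevant $U_\nu^\delta$, but in $\operatorname{supp}a$. Then $z\in\Gamma(\gamma_1)\cap C\cap\operatorname{supp}a\subset H$. It lies in no island, since such an island would be relevant. By (11) and (15), $z$ is definite, a contradiction.
- Suppose that $z$ lies neither in a relevant $U_\nu^\delta$ nor in $\operatorname{supp}a$. Then the value and gradient of $\gamma$ at $z$ are unchanged, and the Hessian has only increased. So $z\in C_0\subset\operatorname{supp}a$, again a contradiction.

This proves the claim.

Now let $z\in N\cap K'_\nu$. By (14), the constraints $1,\dots,p$ are active at $z$, with positive multipliers. For kind B, property (I) shows that $z$ is admissible. For kind A we have $\gamma_4=0$ and $D_{y'}\gamma_4=0$ at $z$, so property (II) gives $\Delta'\ne0$. If in addition $\mu_0=0$, then $D_y\gamma_4=0$, and (II) gives $\Delta\ne0$. By Lemma 4.1, $z$ is admissible.

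Again by (14), all Fritz John points near $z$ lie in $S$, hence in $U_\nu^\delta$. By (13) and (15), they are definite unless they lie in $K_\nu'$. Thus the compact set $N\cap K'$ is open in $N$. Let $E'\subset O$ be a compact neighbourhood of $N\cap K'$ containing no other point of $N$. Then $E'$ is settled, and $E$ has remained settled because $\psi$ vanishes near it. □

### 4.4. Proof of Theorems 2.1 and 2.2

We first explain how Lemmas 4.4 and 4.5 are combined. Let $N^*$ stand for $N$ or for $N\cap V$. Suppose that $E$ is settled, $B$ is closed, and

$$N^*\cap B\subset E.\tag{16}$$

Let $Y$ be a closed set which is a locally finite union of compact sets $C_1,C_2,\dots$, to each of which one of the lemmas applies with this $N^*$. Choose a locally finite family of relatively compact open sets $O_i\supset C_i$.

At the $i$th step apply the lemma to $C_i$, with $O=O_i\setminus(B\cup E)$. By (16) this is a neighbourhood of $C_0$. Then replace $B$ by $B\cup C_i$, and enlarge $E$ by the set $E'$ if there is one. The perturbation vanishes near the old $B$ and $E$, so (16) is retained.

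By local finiteness the sum of all perturbations is smooth, and the union of the sets $E$ is closed and settled. We obtain (16) with $B\cup Y$ in place of $B$. If the $i$th perturbation is small enough, the total satisfies any prescribed bound of the form used in Theorem 2.1. We call this procedure *sweeping* $Y$.

Note also that $N^*\setminus E$ is closed. Hence in (16) we may always enlarge $B$ to a closed neighbourhood of itself.

**Proof of Theorem 2.1.** Openness was shown in Section 4.1. The approximation takes finitely many stages, and we allot a fixed fraction of $\varepsilon$ to each of them. If $s=0$, Stage 1 is omitted.

*Stage 1: the points where MFCQ fails.* By Lemma 4.3 we may assume that $Z_A$ has countable slices. All further perturbations in this stage are of kind A.

Start with $E=B=\emptyset$ and $N^*=N$, and sweep $Z_A$ by means of Lemma 4.4. Then pass to $N^*=N\cap V$, for which (16) remains true.

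Treat the sets $S_{J'}=\{z\mid J^*(z)=J'\}$ in order of decreasing $|J'|$. When $J'$ is reached, $B$ contains $Z_A$ and all $S_{J''}$ with $J''\supsetneq J'$. Enlarge $B$ to a closed neighbourhood of itself. Then $S_{J'}\setminus\operatorname{int}B$ is closed, and it is covered by charts of kind A in which $S_{J'}$ is the set $S$. Sweep it by means of Lemma 4.5.

At the end $B=W$. So we have a settled set $E$ containing $N\cap V$.

*Stage 2: the remaining points.* The property just obtained is $C^3_S$-open. By Lemma 4.3 we may therefore assume in addition that $Z_B$ has countable slices. All further perturbations in this stage are of kind B.

Start with the given $E$, with $B=V$ and with $N^*=N$. Sweep $Z_B$ by means of Lemma 4.4; this is allowed because $V\subset B$. Then treat the sets of feasible points with $J_0(z)=J'$ in order of decreasing $|J'|$, down to $J'=\emptyset$. This is done exactly as in Stage 1, with charts of kind B.

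At the end $N\subset E$. So every Fritz John point is definite or admissible.

*Stage 3: the conditions involving $D_t$.* The last property is again $C^3_S$-open. By Thom's transversality theorem [4], a $C^3_S$-small perturbation of the $g_j$ yields F2. At an admissible point with $\mu_0=0$, F2 implies $D_tL\ne0$.

For each $J'$, the feasible points with LICQ and active set $J'$ form a manifold, on which $D_y\varphi$ is a section of a vector bundle. A $C^3_S$-small perturbation of $f$ makes all these sections transversal to the zero section. At a zero where the kernel of $D_y^2\varphi$ is spanned by $\xi$, transversality means $D_t(D_y\varphi\cdot\xi)\neq0$. Now F1 holds. □

**Proof of Theorem 2.2.** In part a we have $V=\emptyset$, and $Z_B$ has countable slices. Start Stage 2 with $E=B=\emptyset$, and carry out only the second half of Stage 3. These steps change only $f$.

In part b we have $Z_B=\emptyset$, so only Lemma 4.5 of kind B is used. In its proof, scale $t$ by $\delta$ instead of $\delta^2$. In (12), subtract the function $\gamma_1(y_\nu,0,t)$ instead of the constant $\gamma_1(z_\nu)$, where $y_\nu$ is the $y$-coordinate of $z_\nu$.

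Subtracting a function of $t$ does not affect property (I). All derivatives of $F$ are still uniformly bounded: $D_\eta F$ vanishes at one point and has bounded derivatives, and $F$ vanishes for $\eta=y_\nu/\delta$. The rest of the proof is unchanged, and all perturbations are now negligible with respect to $(x,t)$. □

**Remark 4.1.** The proof of part b never uses the signs of the multipliers. One may drop the sign conditions from the definitions of $N$ and $\Gamma$, and require only $\mu_j\neq0$ in Types 1 and 3. So under LICQ the conclusion can be obtained for the whole set of generalized critical points of [11]: each of them is of Type 1 or 3, or has $D^2_xL$ (with $\mu_0=1$) positive definite on $\bigcap_i\operatorname{Ker}D_xh_i$.

## 5. The Kuhn–Tucker subset

For $k=1$, Theorem 4.1 of [11] describes the closure of the Kuhn–Tucker set as a curve which may turn back in $t$, and which may end where MFCQ fails. For data in $\mathcal F$ this picture, multiplied by $\mathbb R^{k-1}$, is the whole local topology for every $k$. In contrast to [6, 7], the description includes the projection $\pi(x,t)=t$.

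**Theorem 5.1.** *Assume* (H), *and let $(f,g)\in\mathcal F$. Then $\Sigma_{FJ}$ is a $k$-dimensional topological manifold with boundary $V$. In particular, it is the closure of the set of Kuhn–Tucker points. Near each of its points, $\pi|_{\Sigma_{FJ}}$ is topologically equivalent to*

a. *the fold $(\xi_1,\xi_2,\dots,\xi_k)\mapsto(\xi_1^2,\xi_2,\dots,\xi_k)$, at points of Type 3;*

b. *the inclusion of a closed half-space in $\mathbb R^k$, at points of $V$;*

c. *the identity of $\mathbb R^k$, at all other points.*

**Proof.** Near a point of Type 1 or 3 the active set is constant on $\Sigma_{FJ}$, and $\Sigma_{FJ}=\{D_y\varphi=0\}$. For Type 1 the implicit function theorem gives c. For Type 3, eliminate the nondegenerate variables. There remains one scalar equation with a double root and a nonzero $t$-derivative, which gives a.

Near a point of Type 4 use a chart of kind A. Solve $D_{y'}\gamma=0$ on $S$ for $y'$, and let $c(u,t)$ be the resulting value of $\gamma$. By (6),

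$$\Sigma_{FJ}=\{c=0,\ \partial c/\partial u\ge0\},$$

and $V$ is the subset where $\partial c/\partial u=0$. We have $\partial^2c/\partial u^2=\Delta/\Delta'\ne0$, and $D_tc\ne0$ by F2. By the Morse lemma with parameters, $c=c_0(t)\pm\sigma^2$ in a new coordinate $\sigma$. So $\Sigma_{FJ}$ is one half of a fold, which gives b.

Now let $\bar z=(\bar x,\bar t)$ be definite. Work in a chart of $W$, and choose a small closed ball $\mathcal B$ around $\bar x$. By compactness of the multipliers we may assume the following for $t$ near $\bar t$: for each multiplier vector at a Fritz John point $x\in\mathcal B$, the function $L(\cdot,t)$ is strictly convex on $\mathcal B$. For any other feasible $x'\in\mathcal B$ we then have

$$\mu_0f(x',t)\ge L(x',t)>L(x,t)=\mu_0f(x,t).\tag{17}$$

So $x$ is the unique minimum of $f(\cdot,t)$ on $M(t)\cap\mathcal B$. If $\mu_0=0$, it is the only point of that set. In particular, $\pi$ is injective on $\Sigma_{FJ}$ near $\bar z$.

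Suppose that $\bar z\notin V$. By MFCQ there are feasible points tending to $\bar x$ as $t\to\bar t$. So the minima over $M(t)\cap\mathcal B$ tend to $\bar x$, and hence they are Fritz John points. This gives c.

Suppose that $\bar z\in V$. Then the sets $M(t)\cap\mathcal B$, when nonempty, shrink to $\bar x$ as $t\to\bar t$. So $\pi$ maps $\Sigma_{FJ}$ locally homeomorphically onto the closed set

$$D=\{t\mid M(t)\cap\mathcal B\ne\emptyset\}.$$

By F2 there is a direction $(\xi,\tau)$ along which all active $f_j$ strictly decrease. We have $\tau\neq0$, since MFCQ fails. Near $\bar t$ the set $D$ is therefore stable under addition of small vectors from an open cone around $\tau$. Moreover, $\bar t-\sigma\tau\notin D$ for small $\sigma>0$, since otherwise $M(\bar t)\cap\mathcal B$ would have interior points. Hence $D$ is locally the epigraph of a Lipschitz function, with $\bar t$ on its boundary. This gives b. The same two arguments, applied at nearby points, show that the boundary corresponds exactly to $V$. □

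**Corollary 5.2.** *Assume* (H), *and let $(f,g)\in\mathcal F$. For every $t$, each local minimum of $\mathcal P(t)$ is strongly stable in the sense of Kojima if MFCQ holds there, and is an isolated point of $M(t)$ otherwise.*

**Proof.** A local minimum is a Fritz John point, and a point of Type 3 is never a local minimum.

We use Kojima's criterion [12]. It states that a Kuhn–Tucker point with MFCQ is strongly stable if, for each multiplier vector, $D_x^2L$ is positive definite on the common kernel of the gradients of the equality constraints and of the inequality constraints with positive multipliers. This covers the local minima of Type 1 and the definite points outside $V$. Definite points in $V$ are isolated in $M(t)$ by (17).

It remains to consider Type 4, in a chart of kind A. Suppose first that $A=D_y^2\gamma$ has a negative direction. We may choose one along which $u$ increases. A short segment in $S$ in this direction is feasible, and $f=\gamma-u$ decreases along it. So the point is not a local minimum.

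Otherwise $A$ is positive definite. Suppose that feasible points $x_\nu\neq\bar x$ converge to $\bar x$. We have $L=\sum_{j=1}^p\mu_jf_j$ with all $\mu_j>0$, and $L$ and $D_xL$ vanish at $\bar x$. Hence $f_j(x_\nu)=O(|x_\nu-\bar x|^2)$ for $j=1,\dots,p$. So any limit direction $\xi$ of $x_\nu-\bar x$ lies in $T$. Then $L(x_\nu)\le0$ gives $\xi^{\mathrm T}A\xi\le0$, a contradiction. Thus $\bar x$ is isolated in $M(t)$. □

## References

[1] D. Álvarez-Gavela, "The simplification of singularities of Lagrangian and Legendrian fronts", *Inventiones Mathematicae* 214 (2018); arXiv:1605.07259.

[2] Y. Eliashberg and N. Mishachev, *Introduction to the h-principle* (American Mathematical Society, Providence, RI, 2002).

[3] Y.M. Eliashberg and N.M. Mishachev, "The space of framed functions is contractible", in: *Essays in mathematics and its applications* (Springer, Heidelberg, 2012); arXiv:1108.1000.

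[4] M. Golubitsky and V. Guillemin, *Stable mappings and their singularities* (Springer, New York, 1973).

[5] J. Guddat, F. Guerra Vazquez and H.Th. Jongen, *Parametric optimization: singularities, pathfollowing and jumps* (Teubner, Stuttgart, and Wiley, Chichester, 1990).

[6] H. Günzel, "On the topology of the Karush–Kuhn–Tucker set under Mangasarian–Fromovitz constraint qualification", *SIAM Journal on Control and Optimization* 33 (1995).

[7] H. Günzel, "Stationary point sets: convex quadratic optimization is universal in nonlinear optimization", *SIAM Journal on Optimization* 24 (2014); arXiv:1210.6817.

[8] N. Hamada, K. Hayano and H. Teramoto, "Characterization of generic parameter families of constraint mappings in optimization", arXiv:2407.12333 (2024).

[9] K. Igusa, "Higher singularities of smooth functions are unnecessary", *Annals of Mathematics* 119 (1984) 1–58.

[10] X. Jiang, C. He, M. Hong and S. Zhang, "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem", arXiv:2605.14409 (2026).

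[11] H.Th. Jongen, P. Jonker and F. Twilt, "Critical sets in parametric optimization", *Mathematical Programming* 34 (1986) 333–353.

[12] M. Kojima, "Strongly stable stationary solutions in nonlinear programs", in: S.M. Robinson, ed., *Analysis and computation of fixed points* (Academic Press, New York, 1980) pp. 93–138.

[13] A. Kupers, "Three applications of delooping to h-principles", *Geometriae Dedicata* 202 (2019); arXiv:1701.06788.

[14] J. Lurie, "On the classification of topological field theories", in: *Current developments in mathematics 2008* (International Press, Somerville, MA, 2009).

[15] D. Siersma, "Singularities of functions on boundaries, corners etc.", *The Quarterly Journal of Mathematics, Oxford Series* (2) 32 (1981) 119–127.

[16] V.A. Vassiliev, *Complements of discriminants of smooth maps: topology and applications* (American Mathematical Society, Providence, RI, 1992).
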